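\documentclass{article}
\usepackage{amsmath,amsthm,amsopn,amssymb}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\spr}{spr}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Worst-case convergence of the Newton-Shamanskii method for the quadratic matrix equation of quasi-birth-death problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton-Shamanskii method is known to converge monotonically to the minimal nonnegative solution of the quadratic matrix equation of a quasi-birth-death process with irreducible phase process and nonzero drift. We determine how fast it converges, in exact arithmetic and for every drift. If the phase process is irreducible, an outer step with $m$ linear solves divides a weighted residual by at least $m+1$, and this factor is optimal. After an explicit number of steps, the error is also dominated by that of a scalar iteration. For $n$ phases, reducible or not, and positive transition probabilities at least $\delta\le1/2$, we show that the worst-case number of Newton steps for absolute error $\varepsilon<1/6$ is
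\[
(n-1)\log_2(1/\delta)+\log_2(1/\varepsilon)+O\big(1+\log_2 n+\log_2\log_2(1/\delta)\big).
\]
For $m$ solves per outer step we obtain the same count divided by $\log_2(1/r_m)$, up to three more steps, provided that $\delta\le r_m$. Here $r_1=1/2$ and $r_{m+1}=r_m-r_m^2/2$.

\vspace{2mm} \noindent \textbf{Keywords}: quadratic matrix equation, quasi-birth-death process, Newton-Shamanskii method, null recurrence, iteration complexity.
\end{abstract}

\section{Introduction}

We begin with notation. Inequalities between real matrices or vectors are meant entrywise. We write $I$ for the identity, $e_j$ for its $j$th column, $e$ for the all-ones vector, $\|\cdot\|$ for the infinity norm and $\spr(\cdot)$ for the spectral radius.

Our subject is the quadratic matrix equation (QME)
\begin{equation}\label{qme}
\Q(X)=AX^2+BX+C=0,
\end{equation}
in which $A$, $L=B+I$ and $C$ are nonnegative $n\times n$ matrices and $P=A+L+C$ is stochastic. They describe a quasi-birth-death process (QBD) with $n$ phases, whose first passage probabilities form the minimal nonnegative solution $S$ of \eqref{qme}; see \cite{BLM,LR}. When $P$ is irreducible, it has a stationary probability vector $p>0$, and the rate of the QBD is $\rho=p^T(L+2A)e$. The cases $\rho<1$, $\rho=1$ and $\rho>1$ are called positive recurrent, null recurrent and transient. Throughout, $\delta\in(0,1/2]$ is a lower bound for the positive entries of $A$, $L$ and $C$, and
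\[
\ell=\log_2(1/\delta)\ge1 .
\]

Newton-type methods for \eqref{qme} have been studied from two sides. In numerical analysis, Latouche \cite{Lat} established monotone and quadratic convergence of a Newton iteration. The Newton-Shamanskii method uses each derivative for several linear solves. P.-C.~Guo \cite[Theorem 3.2]{Guo14} proved that it converges monotonically to $S$ if $P$ is irreducible, $\rho<1$, $\Q(X_0)\ge0$, $0\le X_0\le S$, and $-\Q'_{X_0}$ is represented by a nonsingular M-matrix. In \cite{Guo15} this was extended to M/G/1-type chains with $\rho\neq1$. Neither theorem gives an error bound. The local behavior of chord and Shamanskii steps at singular roots is studied in \cite{DK,Kel}.

Global bounds, for Newton's method, come from the theory of monotone polynomial systems. Esparza, Kiefer and Luttenberger \cite{EKL} showed that for strongly connected systems the method gains one bit per step after an explicit threshold. Etessami, Wojtczak and Yannakakis \cite{EWY} proved that a decomposed Newton method needs polynomially many steps on every QBD. Stewart, Etessami and Yannakakis \cite{SEY} proved this even with rounding, using $O(bn^7+\log(1/\varepsilon))$ steps per component for $b$-bit probabilities and error $\varepsilon$. These are the closest quantitative results that we know.

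In this paper we prove two theorems. Theorem \ref{main} strengthens the theorem of \cite{Guo14}. It keeps $P$ irreducible, drops the hypotheses on $\rho$ and on $\Q'_{X_0}$, and adds explicit residual and error bounds. The residual bound holds from the first step and depends neither on $n$ nor on the coefficients. Theorem \ref{worst} allows reducible $P$, as \cite{EWY,SEY} do. It shows that the worst-case number of Newton steps is $(n-1)\ell+\log_2(1/\varepsilon)$ up to an additive term $O(1+\log(n\ell))$, and gives the corresponding count for $m$ solves per step when $\delta\le r_m$. For $b$-bit data the leading terms are $b(n-1)+\log_2(1/\varepsilon)$, and no decomposition is needed. Our bounds concern the absolute error in exact arithmetic. Unlike \cite{SEY}, we do not treat rounding.

We borrow two ideas of Esparza, Kiefer and Luttenberger. One is the description of Newton iterates by derivation trees \cite{NPA}. The other is the use of \emph{cone vectors}, along which a Newton step halves the error \cite{EKL}. We extend both to Shamanskii steps. The main new point is that, for irreducible $P$, the error falls below a rank-one cone vector of norm $2n$ after a short initial phase, however small the entries of that vector may be.

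Section 2 states the algorithm, and section 3 contains the two theorems and their proofs. Section 4 examines the sharpness of Theorem \ref{main} on positive recurrent examples. Section 5 concludes the paper.

\section{Newton-Shamanskii Method}

Put $f(X)=AX^2+LX+C$ and $\J_X(Z)=LZ+AXZ+AZX$. Then $\Q(X)=f(X)-X$, the Fr\'echet derivative of $\Q$ is $\Q'_X(Z)=\J_X(Z)-Z$, and
\begin{equation}\label{taylor}
f(X+Z)=f(X)+\J_X(Z)+AZ^2 .
\end{equation}
We call $X$ \emph{admissible} if $\Q(X)\ge0$ and $0\le X\le S$. The zero matrix is admissible.

\vspace{3mm}
\noindent\textbf{Newton-Shamanskii algorithm for QME \eqref{qme}}

\vspace{1mm}
\noindent Choose an admissible $X_0$ and integers $m_k\ge1$. For $k=0,1,\dots$, set $Y_0=X_k$ and
\begin{align}
Z_s-\J_{X_k}(Z_s)&=\Q(Y_s),\qquad Y_{s+1}=Y_s+Z_s,\qquad s=0,\dots,m_k-1,\label{inner}\\
X_{k+1}&=Y_{m_k}.\label{outer}
\end{align}

Thus $m_k$ is the number of solves in the $k$th outer step. It equals $n_k+1$ in the notation of \cite{Guo14}, and $m_k\equiv1$ gives Newton's method. To cover singular derivatives, we follow \cite[Proposition 4.2]{EKL} and take the solution
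\begin{equation}\label{series}
Z_s=\sum_{j\ge0}\J_{X_k}^{\,j}(\Q(Y_s))
\end{equation}
of \eqref{inner}. By Lemma \ref{step} the series converges, so it is the usual correction whenever $\Q'_{X_k}$ is invertible. By Lemma \ref{nonsing}, for irreducible $P$ this is the case as long as $X_k\ne S$.

Our bounds involve the numbers
\[
\Lambda_k=\prod_{i<k}(m_i+1),\qquad r_0=1,\quad r_{s+1}=r_s-\tfrac12r_s^2 .
\]
Thus $r_1=1/2$, $r_2=3/8$ and $r_3=39/128$. From $1/r_{s+1}=1/r_s+1/(2-r_s)$ we get
\begin{equation}\label{rm}
\frac1{m+1}\le r_m\le\frac2{m+3},\qquad m\ge1 .
\end{equation}

\section{Convergence Analysis}

We first treat irreducible $P$ and then deduce the worst-case bound for general $P$.

\subsection{Preliminaries}

Consider the Markov chain on pairs $(x,i)$, with level $x\in\mathbb Z$ and phase $i\in\{1,\dots,n\}$, that moves to $(x+1,j)$, $(x,j)$ and $(x-1,j)$ with probabilities $A_{ij}$, $L_{ij}$ and $C_{ij}$. Its phase is a Markov chain with matrix $P$. An \emph{excursion from $i$ to $j$} is a path of positive probability from $(0,i)$ to $(-1,j)$ whose level is nonnegative until its last step. Its \emph{height} is its largest level.

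We use the following standard facts \cite{BLM,LR}. The sequence $f^j(0)$ increases to $S$. For $x\ge0$, the entry $(S^{x+1})_{ij}$ is the probability that the chain started at $(x,i)$ reaches level $-1$ and first does so in phase $j$. In particular $Se\le e$, and equality holds if $P$ is irreducible and $\rho<1$. For $N\ge0$, the matrix $I-N$ is a nonsingular M-matrix if $\spr(N)<1$. This holds if $(I-N)w>0$ for some $w>0$, and it implies $(I-N)^{-1}\ge0$. Finally, expanding the product shows that
\begin{equation}\label{factor}
z^2A+zB+C=(zA+AS+B)(zI-S).
\end{equation}

Suppose that the hitting time $T$ of a set of phases has mean at most $\tau$ from every initial phase. Markov's inequality gives $\Pr(T>\lfloor2\tau\rfloor)\le1/2$, so by the Markov property
\begin{equation}\label{tail}
\Pr(T>2\tau q)\le2^{-q},\qquad q=0,1,2,\dots .
\end{equation}

\begin{lemma}\label{flow}
If $P$ is irreducible, then $p^TAS\le p^TC$.
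\end{lemma}
\begin{proof}
Let $X=f^j(0)$ and $X'=f(X)\ge X$, and assume inductively that $p^TAX\le p^TC$. We have $C=X'-(L+AX)X\ge(I-L-AX)X'$ and $p^T(I-L)=p^T(A+C)$. Hence
\[
p^TC\ge p^T(A+C-AX)X'\ge p^TAX'.
\]
Now let $j\to\infty$.
\end{proof}

\subsection{Monotone convergence}

The first lemma is the monotonicity argument of \cite{Guo14}, written without inverses.

\begin{lemma}\label{step}
Let $Y$ be admissible and $0\le X\le Y$. Then $Z=\sum_{j\ge0}\J_X^{\,j}(\Q(Y))$ converges, $Z\ge0$, and $Y+Z$ is admissible.
\end{lemma}
\begin{proof}
By \eqref{taylor},
\[
S-Y=\Q(Y)+\J_Y(S-Y)+A(S-Y)^2\ge\Q(Y)+\J_X(S-Y).
\]
By induction the partial sums of the nonnegative series are at most $S-Y$. Moreover $\Q(Y+Z)=(\J_Y-\J_X)(Z)+AZ^2\ge0$.
\end{proof}

So all inner and outer iterates are admissible, and they increase. Fix an outer step, and put $\Delta_s=Y_s-Y_0$ and $E_s=S-Y_s$. By \eqref{inner} and \eqref{taylor},
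\begin{equation}\label{next}
Y_{s+1}=f(Y_s)+\J_{Y_0}(Y_{s+1}-Y_s)=f(Y_0)+\J_{Y_0}(\Delta_{s+1})+A\Delta_s^2 .
\end{equation}
Subtracting this from the expansions of $f(Y_{s+1})$ and of $f(S)=S$ at $Y_0$ gives
\begin{align}
\Q(Y_{s+1})&=A(\Delta_{s+1}^2-\Delta_s^2),\label{resid}\\
E_{s+1}-\J_{Y_0}(E_{s+1})&=A(E_0E_s+E_sE_0-E_s^2).\label{err}
\end{align}

The next lemma makes the M-matrix hypothesis of \cite{Guo14} unnecessary, even when $\rho=1$.

\begin{lemma}\label{nonsing}
Let $P$ be irreducible and let $X\neq S$ be admissible. Then $\spr(\J_X)<1$, that is, $-[X^T\otimes A+I\otimes(AX+B)]$ is a nonsingular M-matrix.
\end{lemma}
\begin{proof}
For a vector $0\le z\le e$ and $x\ge-1$, put $\varphi(x,i)=(X^{x+1}z)_i\le1$. For $x\ge0$, the inequality $X\le f(X)$ gives
\[
X^{x+1}z\le AX^{x+2}z+LX^{x+1}z+CX^xz .
\]
Hence, if $\varphi(x,i)=1$ and $x\ge0$, then $\varphi=1$ at every successor of $(x,i)$. In this case also $(Xe)_i=1$, so $X$ and $S$ have the same $i$th row.

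Suppose that $\spr(X)\ge1$, and take $z=e$. Then $\|X^n\|\geq1$, so $\varphi(n-1,i)=1$ for some $i$. From $(n-1,i)$ every phase can be reached within $n-1$ steps, and thus through nonnegative levels. This gives $X=S$, a contradiction. So $\xi=\spr(X)<1$.

Triangularizing $X^T$ shows that the eigenvalues of $\J_X$ are those of the matrices $L+AX+\mu A$, where $\mu$ runs over the eigenvalues of $X$. It therefore suffices to prove $\spr(N)<1$ for $N=L+AX+\xi A$. Suppose not, and let $z\geq0$ be a Perron vector of $N$ with $\|z\|=1$. By Lemma \ref{flow},
\[
p^TN\le p^T-(1-\xi)p^TA .
\]
Multiplying by $z$ shows that $\spr(N)=1$ and $Az=0$. Hence $z=Lz+AXz$.

Define $\varphi$ with this $z$, and set $\varphi=0$ below level $-1$. The last identity shows that the value $1$ also passes from a state of level $-1$ to all its successors. Start at $(-1,i)$ with $z_i=1$. All reachable states have $\varphi=1$, and hence have level at least $-1$. Every phase $j$ is reached. If it is reached at a nonnegative level, the $j$th rows of $X$ and $S$ agree. If it is reached at level $-1$, then the chain started in phase $j$ never goes below its initial level, so both rows vanish. Again $X=S$, a contradiction.
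\end{proof}

For irreducible $P$ put $\Phi(X)=p^T\Q(X)e$. If $X$ is admissible, this is a weighted norm of the residual.

\begin{lemma}\label{residual}
If $P$ is irreducible, then $\Phi(X_0)\le1$ and $\Phi(X_{k+1})\le\Phi(X_k)/(m_k+1)$.
\end{lemma}
\begin{proof}
Since $p^TB=-p^T(A+C)$, we have
\[
\Phi(X)=\big[p^T(C-AX)\big]\big[(I-X)e\big].
\]
For $0\le X\le S$ both factors are nonnegative, by Lemma \ref{flow} and $Se\le e$, and both decrease as $X$ increases. Hence $\Phi$ is nonincreasing on this set, and $\Phi(X_0)\le p^TCe\le1$. With $m=m_k$,
\begin{align*}
\Phi(Y_0)&=\big[p^T(C-AY_m)+p^TA\Delta_m\big]\big[(I-Y_m)e+\Delta_me\big]\\
&\ge\Phi(Y_m)+p^TA\Delta_m^2e .
\end{align*}
Summing \eqref{resid} gives $p^TA\Delta_m^2e=\sum_{s=1}^m\Phi(Y_s)\ge m\Phi(Y_m)$.
\end{proof}

We turn to the error. The next lemma, which does not need irreducibility, shows that only long and high excursions contribute to it. For Newton's method it can be read off from the tree description in \cite{NPA}.

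\begin{lemma}\label{paths}
The entry $(S-X_k)_{ij}$ is bounded by each of the following:
\begin{itemize}
\item[(a)] the total probability of the excursions from $i$ to $j$ with at least $\Lambda_k$ steps;
\item[(b)] the total probability of the excursions from $i$ to $j$ of height at least $k$.
\end{itemize}
\end{lemma}
\begin{proof}
Record up, level and down steps by the letters $A$, $L$, $C$. Let $\W$ be the set of words that lead from level $0$ to a first visit of level $-1$. Each such word has exactly one of the forms $C$, $Lw$, $Aww'$, with uniquely determined $w,w'\in\W$. For $U\subseteq\W$, let $[U]$ be the sum of the words of $U$, read as matrix products. Then $[\W]=S$.

The first equality in \eqref{next} can be written as
\begin{equation}\label{gform}
Y_{s+1}=C+LY_{s+1}+A\,g(Y_0,Y_s,Y_{s+1}),
\end{equation}
where $g(V_0,V_1,V_2)=V_1^2+V_0(V_2-V_1)+(V_2-V_1)V_0$. The three partial derivatives of $g$ are the maps $Z\mapsto ZV+VZ$ with $V=V_2-V_1$, $V_1-V_0$ and $V_0$. So $g$ is nondecreasing on the convex set $0\le V_0\le V_1\le V_2$.

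Let $U_0\subseteq U_1\subseteq U_2\subseteq\W$ satisfy $[U_0]\le Y_0$ and $[U_1]\le Y_s$. Assume that $Lw\in U_2$ implies $w\in U_2$, and that $Aww'\in U_2$ implies
\[
(w,w')\in(U_1\times U_1)\cup\big(U_0\times(U_2\setminus U_1)\big)\cup\big((U_2\setminus U_1)\times U_0\big).
\]
We claim that $[U_2]\le Y_{s+1}$. Let $U^h$ denote the set of words of $U$ with at most $h$ letters. Then
\[
[U_2^{h+1}]\le C+L[U_2^h]+A\,g([U_0^h],[U_1^h],[U_2^h]).
\]
By \eqref{gform} and induction on $h$ we get $[U_2^h]\le Y_{s+1}$ for all $h$, which proves the claim.

Let $\W(c)$ be the set of words in $\W$ with fewer than $c$ letters $C$. The set $\W(\Lambda_0)$ is empty. Suppose that $[\W(\Lambda_k)]\le X_k$. Apply the claim for $s=0,\dots,m_k-1$ with
\[
U_0=\W(\Lambda_k),\qquad U_1=\W((s+1)\Lambda_k),\qquad U_2=\W((s+2)\Lambda_k).
\]
This yields $[\W(\Lambda_{k+1})]\le X_{k+1}$, and (a) follows by induction. For (b), apply the claim with $s=0$, taking for $U_0=U_1$ the words of height less than $k$ and for $U_2$ those of height less than $k+1$. This is allowed because $w$ has smaller height than $Aww'$. Since $Y_1\le X_{k+1}$, induction on $k$ gives (b).
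\end{proof}

For the rest of this subsection $P$ is irreducible. Let $\tau\ge1$ be an upper bound for the mean time that the phase needs to get from $i$ to $j$, for all $i\ne j$. Any phase can be reached within $n-1$ steps with probability at least $\delta^{n-1}$, so we may always take
\begin{equation}\label{tau}
\tau=n\delta^{-(n-1)} .
\end{equation}
Choose $\zeta$ and define $\gamma$ so that
\begin{equation}\label{gap}
\zeta\ge1,\qquad\spr(L+AS+\zeta A)\le1,\qquad\gamma=\zeta-\spr(S)\ge0 .
\end{equation}
The choice $\zeta=1$ is always possible, since $p^T(L+AS+A)\le p^T$ by Lemma \ref{flow}. Let $u\ge0$ be a right Perron vector of $L+AS+\zeta A$ with $\|u\|=1$, and let $v\ge0$ be a left Perron vector of $S$ with $v^Te=1$. The matrix $D=uv^T$ satisfies
\begin{equation}\label{cone}
\|D\|=1,\qquad D^2\le D,\qquad D-\J_S(D)\ge\gamma AD .
\end{equation}
Indeed, $D^2=(v^Tu)D$ and $D-\J_S(D)=\big(u-Lu-ASu-\spr(S)Au\big)v^T$.

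Entries of $D$ may be very small or zero. The following key lemma shows that a small multiple of $D$ nevertheless soon dominates the error.

\begin{lemma}\label{rankone}
Suppose that
\begin{itemize}
\item[(i)] $\Lambda_k\ge16n^2\tau\ell$,
\item[(ii)] $k\ge n-1$, or all diagonal entries of $AC$ are positive.
\end{itemize}
Then $S-X_k\le2nD$.
\end{lemma}
\begin{proof}
Choose phases $a$ and $b$ with $u_a=1$ and $v_b\ge1/n$. From $v^TS^{x+1}\le v^T$ we get
\begin{equation}\label{vb}
(S^{x+1})_{bj}\le nv_j\qquad\text{for all }x\ge0\text{ and all }j.
\end{equation}
Put $V(-1)=0$ and $V(x)=(I+S+\dots+S^x)u$ for $x\ge0$. For $x\ge0$,
\begin{align*}
AV(x+1)+LV(x)+CV(x-1)&=(A+AS+L)u+f(S)V(x-1)\\
&\le u+SV(x-1)=V(x).
\end{align*}
So $V(x)_i$, evaluated along the chain stopped at level $-1$, is a nonnegative supermartingale. Since $V(0)=u$ and $V(x)_a\ge1$ for $x\ge0$, optional stopping gives
\begin{equation}\label{ua}
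\Pr\nolimits_{(0,i)}(\text{phase $a$ is visited strictly before level $-1$})\le u_i .
\end{equation}

Let $T$ be the time of the first visit to phase $b$ at or after the first visit to phase $a$. By \eqref{ua}, \eqref{vb} and the strong Markov property at $T$, the excursions from $i$ to $j$ that end strictly after time $T$ have total probability at most $nu_iv_j$. On every other excursion with at least $\Lambda_k$ steps we have $T\ge\Lambda_k$. Put $q=\lceil2n^2\ell\rceil+1$. Then $q<4n^2\ell$, so $\Lambda_k>4\tau q$. Applying \eqref{tail} to the two hitting times that make up $T$, we obtain $\Pr(T\ge\Lambda_k)\le2^{1-q}\le\delta^{2n^2}$. By Lemma \ref{paths}(a),
\begin{equation}\label{almost}
(S-X_k)_{ij}\le nu_iv_j+\delta^{2n^2}.
\end{equation}

It remains to absorb the last term when $(S-X_k)_{ij}>0$. In that case some excursion from $i$ to $j$ reaches level $n-1$. For $k\ge n-1$ this follows from Lemma \ref{paths}(b). If $AC$ has a positive diagonal, then so has $A^{n-1}C^{n-1}$, and we can prefix a loop of height $n-1$ to any excursion from $i$ to $j$.

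Levels $0,\dots,n-2$ contain $n(n-1)$ states. Hence a shortest path from $(0,i)$ to level $n-1$ through nonnegative levels has at most $n(n-1)$ steps. At most $n-1$ further steps lead to phase $a$, and the level stays nonnegative. Thus $u_i\ge\delta^{n^2}$ by \eqref{ua}.

Similarly, let $(n-1,j')$ be the last state of the excursion at level $n-1$. Deleting loops from the remaining part gives a path from $(n-1,j')$ to $(-1,j)$ with at most $n(n-1)+1$ steps. Take a path of at most $n-1$ steps from phase $b$ to phase $j'$, and shift its levels so that it ends at $(n-1,j')$. Its levels are then nonnegative. Joining the two paths shows that $(S^{x+1})_{bj}\ge\delta^{n^2}$ for some $x\ge0$. Thus $nv_j\ge\delta^{n^2}$ by \eqref{vb}.

Therefore $\delta^{2n^2}\le nu_iv_j$, and \eqref{almost} gives the result.
\end{proof}

Once such a bound holds, the iteration can be compared with the same method for the scalar equation $t^2+\gamma t=0$. For $t>0$ define $\psi_m(t)=\theta_mt$, where
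\begin{equation}\label{scalar}
\theta_0=1,\qquad\theta_{s+1}=\frac{2t}{2t+\gamma}\Big(\theta_s-\frac{\theta_s^2}2\Big).
\end{equation}
Then $\psi_m(t)$ is the result of one outer step with $m$ solves for the scalar equation, started at $t$. The case $m=1$, $\gamma=0$ of the next lemma is the cone vector estimate of \cite{EKL}.

\begin{lemma}\label{compare}
If $S-X_k\le tD$ with $t>0$, then $S-X_{k+1}\le\psi_{m_k}(t)D$.
\end{lemma}
\begin{proof}
Let $\theta,x,x'\in[0,1]$, $0\le z\le\min\{x,\theta\}$ and $0\le z'\le\min\{x',\theta\}$. We first show that
\begin{equation}\label{elem}
xz'+zx'-zz'\le(\theta-\theta^2/2)(x+x').
\end{equation}
If $x\ge\theta$, the left side is at most $xz'+\theta(x'-z')\le\theta(x+x')-\theta^2$, and we use $x+x'\le2$. If $x<\theta$, the left side is at most $xx'$. Here $(1+\theta)xx'\le\theta(x+x')$ and $\theta/(1+\theta)\le\theta-\theta^2/2$. This proves \eqref{elem}.

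We may assume that $X_k\ne S$. We prove $E_s\le\theta_stD$ by induction on $s$. Apply \eqref{elem} with $\theta=\theta_s$ to each term of the matrix products, measuring the entries of $E_0$ and $E_s$ as multiples of the corresponding entries of $tD$. Terms with a zero entry of $D$ vanish on both sides. We obtain
\[
E_0E_s+E_sE_0-E_s^2\le t(\theta_s-\theta_s^2/2)(E_0D+DE_0).
\]
By \eqref{cone} we have $E_0D+DE_0\le2tD$, and therefore
\begin{align*}
D-\J_{X_k}(D)&=D-\J_S(D)+A(E_0D+DE_0)\\
&\ge\Big(\frac\gamma{2t}+1\Big)A(E_0D+DE_0).
\end{align*}
Together with \eqref{err}, these inequalities give
\[
E_{s+1}-\J_{X_k}(E_{s+1})\le\theta_{s+1}t\,\big(D-\J_{X_k}(D)\big).
\]
By Lemma \ref{nonsing}, the map $Z\mapsto Z-\J_{X_k}(Z)$ has a nonnegative inverse. Hence $E_{s+1}\le\theta_{s+1}tD$.
\end{proof}

The lemmas combine into the following strengthening of \cite[Theorem 3.2]{Guo14}.

\begin{theorem}\label{main}
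Let $P$ be irreducible, with any rate $\rho$. Suppose that $X_0$ satisfies
\begin{itemize}
\item[(i)] $\Q(X_0)\ge0$,
\item[(ii)] $0\le X_0\le S$.
\end{itemize}
Then for all integers $m_k\ge1$ the algorithm \eqref{inner}--\eqref{series} has the following properties.
\begin{itemize}
\item[(a)] The derivative $\Q'_{X_k}$ is invertible unless $X_k=S$. Moreover $X_k\le X_{k+1}\le S$, $\Q(X_k)\geq0$ and $X_k\to S$.
\item[(b)] For all $k\ge0$,
\[
p^T\Q(X_{k+1})e\le\frac{p^T\Q(X_k)e}{m_k+1},\qquad p^T\Q(X_k)e\le\frac1{\Lambda_k}.
\]
\item[(c)] Let $k_0\ge n-1$ and $\Lambda_{k_0}\ge16n^2\tau\ell$. With $\gamma$ as in \eqref{gap}, put $t_{k_0}=2n$ and $t_{k+1}=\psi_{m_k}(t_k)$. Then
\[
\|S-X_k\|\le t_k\le2n\prod_{i=k_0}^{k-1}r_{m_i}\qquad\text{for all }k\ge k_0 .
\]
The condition $k_0\ge n-1$ can be omitted if $AC$ has a positive diagonal.
\item[(d)] If $\rho\ne1$, one can choose $\gamma>0$, and then $t_{k+1}\le\frac12(2/\gamma)^{m_k}t_k^{m_k+1}$ for $k\geq k_0$.
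\end{itemize}
\end{theorem}
\begin{proof}
Part (b) is Lemma \ref{residual}. Part (a) follows from Lemmas \ref{step} and \ref{nonsing}, with $X_k\to S$ given by Lemma \ref{paths}(a). Lemmas \ref{rankone} and \ref{compare} give $0\le S-X_k\le t_kD$ for $k\geq k_0$, and $\|D\|=1$. Since $\theta-\theta^2/2$ increases on $[0,1]$, the recursion \eqref{scalar} gives $\theta_s\le r_s$. This proves (c).

For (d), note that $\zeta=1$ gives $\gamma>0$ if $\spr(S)<1$, and that we may take $\zeta>1$ if $\spr(L+AS+A)<1$. Otherwise both factors in \eqref{factor} are singular at $z=1$, so $\det(z^2A+zB+C)$ has a multiple zero there. The adjugate of $P-I$ is $c\,ep^T$ with $c\ne0$. Hence the derivative of this determinant at $z=1$ is $c\,p^T(2A+B)e=c(\rho-1)$, which forces $\rho=1$. Finally, for $\gamma>0$, \eqref{scalar} gives $\theta_m\le\frac12(2t/\gamma)^m$.
\end{proof}

\subsection{The worst-case number of steps}

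We now allow $P$ to be reducible and take $m_k=m$ for all $k$. Let $\varepsilon_k$ be the supremum of $\|S-X_k\|$ over all QBDs with $n$ phases whose positive transition probabilities are at least $\delta$, and over all admissible $X_0$.

\begin{theorem}\label{worst}
Let $n,m\ge1$, $r=r_m$ and $0<\delta\le r$. Then for all $k\ge0$,
\begin{equation}\label{twosided}
\tfrac16\min\{1,\ \delta^{-(n-1)}r^k\}\le\varepsilon_k\le100\,n^5\ell\,\delta^{-(n-1)}r^{k-2}.
\end{equation}
Consequently, if $0<\varepsilon<1/6$ and $H=(n-1)\log_2(1/\delta)+\log_2(1/\varepsilon)$, then the least $k$ with $\varepsilon_k\le\varepsilon$ satisfies
\begin{equation}\label{count}
\frac{H-3}{\log_2(1/r)}\le k\le\frac{H+\log_2(100\,n^5\ell)}{\log_2(1/r)}+3 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\T$ be the set of transient states of $P$, and let $d=|\T|\le n-1$. The other phases form closed irreducible classes. In $A$, $L$, $C$, $S$ and all iterates, the rows of a closed class are supported in that class. By \eqref{series}, the diagonal block of $X_k$ for such a class is the $k$th iterate for the QBD restricted to the class.

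Fix $k\geq0$ and put $E=S-X_k$. Let $\beta$ be the largest row sum of $E$ outside $\T$, and let $\alpha=\|E_{\T\T}\|$, with $\alpha=0$ if $d=0$. The mean exit time from $\T$ is at most $\sigma=n\delta^{-d}$, by the argument used for \eqref{tau}. We claim that
\begin{equation}\label{reduce}
\|S-X_{k+1}\|\le\sigma(\alpha+3\beta).
\end{equation}

Put $y=(S-Y_1)e\ge(S-X_{k+1})e$. The entries of $y$ outside $\T$ are at most $\beta$, so we may assume $d\geq1$. By \eqref{err} with $s=0$, together with $X_k\le S$ and $X_ke\le e$,
\[
y\le(L+AS+A)y+AE^2e .
\]
We have $\|L+AS+A\|\le2$, and $E^2e\le(\alpha+\beta)e$ because $\|E\|\le1$. So the matrix $M=I-(L+AS+A)_{\T\T}$ satisfies $My_\T\le(\alpha+3\beta)e$.

By \eqref{factor} at $z=1$, we have $M(I-S_{\T\T})=I-P_{\T\T}$. Let $h=(I-P_{\T\T})^{-1}e$ be the vector of mean exit times, and put $w=h-S_{\T\T}h$, so that $Mw=e$. By the strong Markov property, $w_i$ is the mean time until the chain started at $(0,i)$ either leaves $\T$ or reaches level $-1$. Hence $e\le w\le\sigma e$. Thus $M$ is a nonsingular M-matrix and $y_\T\le(\alpha+3\beta)w$. This proves \eqref{reduce}.

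To bound $\beta$, put $\kappa=16n^3\ell$, and let $k_0$ be the least integer with $r^{-k_0}\ge\kappa\delta^{-(n-d-1)}$. Then $k_0\ge n-d-1$ because $\delta\le r$, and $\Lambda_{k_0}\ge r^{-k_0}$ by \eqref{rm}. Each closed class has at most $n-d$ phases. In view of \eqref{tau}, Theorem \ref{main}(c) applies to it with this $k_0$. Hence $\beta\le2nr^{k-k_0}$, which is also trivially true for $k<k_0$. By the minimality of $k_0$,
\begin{equation}\label{beta}
3\sigma\beta\le96\,n^5\ell\,\delta^{-(n-1)}r^{k-1}.
\end{equation}

To bound $\alpha$, put $z=r^{-k}/\sigma$. If $z<\kappa$, the upper bound claimed for $\varepsilon_{k+1}$ exceeds $1$, and there is nothing to prove. Otherwise $z/4\ge4n^3\ell\ge\log_2\sigma$. An excursion that ends in $\T$ never leaves $\T$. So Lemma \ref{paths}(a) and \eqref{tail} give $\alpha\le2^{-\lfloor\Lambda_k/(2\sigma)\rfloor}\le2^{1-z/2}$, and
\begin{equation}\label{alpha}
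\sigma\alpha\le2^{1-z/4}\le8/z=8\sigma r^k\le4n\,\delta^{-(n-1)}r^{k-1}.
\end{equation}
Inserting \eqref{beta} and \eqref{alpha} in \eqref{reduce} proves the upper bound for $\varepsilon_{k+1}$. For $\varepsilon_0\leq1$ it is trivial.

\emph{Lower bound.} We let the level climb for a long time and then follow a symmetric random walk. A similar climb is used in \cite[Appendix C]{BBEKW} to show that truncating the level can give poor approximations. Take $X_0=0$ and $L=0$, and let the nonzero entries of $A$ and $C$ be
\[
A_{i,i+1}=\delta,\quad A_{i1}=1-\delta\quad(1\le i<n),\qquad A_{nn}=C_{nn}=\tfrac12 .
\]
The symmetric random walk is recurrent, so $S=ee_n^T$. Hence $X_k=xe_n^T$ for a vector $0\le x\le e$. The last diagonal entry is the iterate for the scalar equation $(1-x_n)^2/2=0$, so $x_n=1-r^k$. This settles the case $n=1$.

Let $n\ge2$, and let $T$ be the time needed to get from phase $1$ to phase $n$. From $\Q(X_k)\ge0$ we get $x_i\le x_n(Ax)_i$ for $i<n$. Iterating gives $x_1\le\mathbb E[x_n^{\,T}]$, where $T$ is an exponent. The last $n-1$ steps up to time $T$ are $1\to2\to\dots\to n$. So $\Pr(T=j)\le\eta:=\delta^{n-1}$ for every $j\geq1$, and $\Pr(T>1/(2\eta))\ge1/2$. Therefore
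\[
\|S-X_k\|\ge1-x_1\ge\tfrac12\big(1-\exp(-r^k/(2\eta))\big)\ge\tfrac16\min\{1,r^k/\eta\}.
\]
This proves \eqref{twosided}, and taking logarithms gives \eqref{count}.
\end{proof}

For Newton's method $r=1/2$, so the condition $\delta\le r$ adds no restriction.

Theorem \ref{worst} also bears on the choice of $m$, which was left open in \cite{Guo14}. Suppose that preparing a derivative costs $c_1$ and that each solve costs $c_2$. For fixed $m$ and $\delta\le r_m$, the worst-case cost is asymptotic to $H(c_1+mc_2)/\log_2(1/r_m)$ as $H\to\infty$. In this sense the value $m=2$ used in \cite{Guo14} is better than Newton's method whenever $c_1>1.41\,c_2$.

\section{Examples}

The lower bound in Theorem \ref{worst} uses a reducible $P$ when $n\geq2$. The following examples, all treated exactly, test Theorem \ref{main} within the irreducible, positive recurrent class of \cite{Guo14}. We always take $X_0=0$.

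\begin{example}[The ratio $r_m$ is optimal]
Let $n=1$, $A=a$ and $C=c$, with $c>a>0$ and $a+c\le1$. Then $S=1$, we may take $\zeta=c/a$, and $\Q(1-t)=a(t^2+\gamma t)$. So the errors obey the recursion $t_{k+1}=\psi_{m_k}(t_k)$ exactly. Fix $a=1/4$ and let $c$ decrease to $a$. We can keep $\delta$, $\tau$ and $k_0$ fixed, while the $k$th error tends to $\prod_{i<k}r_{m_i}$. Hence no $r_m$ in Theorem \ref{main}(c) can be replaced by a smaller number.
\end{example}

\begin{example}[The residual bound is attained]
Given $m_0,\dots,m_{k-1}$, define words of $\W$ by $w_0=C$ and $w_{i+1}=(Aw_i)^{m_i}w_i$. The word $w_k$ has $\Lambda_k$ letters $C$ and $\Lambda_k-1$ letters $A$. Take $n=2\Lambda_k-1$. Let phase $j$ move to phase $j+1$ modulo $n$ with probability one, and let the $j$th letter of $w_k$ give the change of level. Then $P$ is irreducible, $p=e/n$, $\rho=1-1/n$ and $\Phi(0)=\Lambda_k/n$.

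From each phase there is exactly one excursion, and its word is a subword of $w_k$. We claim that in outer step $i<k$, for $0\le s\le m_i$, the $j$th row of $Y_s$ vanishes whenever the word of phase $j$ is $(Aw_i)^sw_i$. For $s=0$ this follows from $X_0=0$ or from the previous outer step. Now let the word of phase $j$ be $Aw_iw'$, where $w'=(Aw_i)^sw_i$ starts at phase $j'$. Row $j+1$ of $Y_0$ vanishes, row $j+1$ of every iterate is supported at $j'$, and row $j'$ vanishes in $Y_s$ and in $Y_0$. By \eqref{gform}, row $j$ of $Y_{s+1}$ vanishes. This proves the claim.

So the first row of $X_k$ is zero, and $X_k\ne S$. By \eqref{series} all iterates have integer entries. Thus $\Q(X_k)$ is a nonzero nonnegative integer matrix, and $\Phi(X_k)\ge1/n=\Phi(0)/\Lambda_k$. The first inequality of Theorem \ref{main}(b) is therefore an equality in each of the first $k$ steps.
\end{example}

\begin{example}[An initial phase of order $\log\tau$ is necessary]
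Let $0<q\le1/8$ and $a=(1-q^2)/2-q$, so that $a>1/3$. Take $L=0$ and
\[
A=\begin{pmatrix}1-q&q\\ q^2&a\end{pmatrix},\qquad C=\begin{pmatrix}0&0\\0&a+2q\end{pmatrix}.
\]
Here $p_1=qp_2$ and $\rho-1=p_2(q^2-q)<0$, so $S=ee_2^T$. We can take $\tau=1/\delta=q^{-2}$. Write two consecutive Newton iterates as $(e-y)e_2^T$ and $(e-y')e_2^T$. The second row of \eqref{err} gives
\[
y_2'\ge\frac{(q^2y_1+ay_2)\,y_2}{2q+q^2y_1+2ay_2}\ge\frac{ay_2^2}{2q+2ay_2}\ge\frac{y_2}2-\frac q{2a}.
\]
Hence $y_2\ge2^{-k}-3q$ at step $k$. Suppose that $2^{-k}\ge4q$, and write $X_k=xe_2^T$. Then $x_2\le1-q$. The first row of $\Q(X_k)\ge0$ gives $x_1\le(1-q)^2x_1+q(1-q)$, so $x_1\le1/2$. Thus
\[
\|S-X_k\|\ge\tfrac12\qquad\text{for }k\le\tfrac12\log_2\tau-2,
\]
while Theorem \ref{main}(c) applies with $k_0=\lceil\log_2(64\,\tau\log_2\tau)\rceil$.
\end{example}

\section{Conclusions}

For an irreducible phase process, the Newton-Shamanskii method converges monotonically from every admissible matrix, whatever the drift. Each outer step divides the weighted residual by at least $m_k+1$, and after an explicit initial phase the error is dominated by a scalar iteration. Over all QBDs with $n$ phases and $\delta\le r_m$, the worst-case number of outer steps is determined up to an additive term $O(1+\log(n\ell))$. We have not determined the best coefficient of $n\ell$ when $P$ is required to be irreducible, nor the effect of rounding errors.

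\end{document}
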